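\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\title{Information Equivalence in Privacy Accounting:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The privacy of a pair of output distributions can be described by its two
one-sided $(\eps,\delta)$ curves, its trade-off functions, or its
privacy-loss distribution. Su, Yang, Su, and Wang proved that these
descriptions are equivalent for arbitrary probability measures, and that the
exact R\'enyi curve is equivalent to them as soon as one of its values is
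finite. Their proof quotes convex duality and the uniqueness theorem for
moment-generating functions. We give a short proof of the full theorem that
quotes neither. The first three descriptions are linked by one Bayes risk
and one conditional expectation. Recovery from the R\'enyi curve follows
from an explicit sequence of polynomials and the divergence of the harmonic
series. No Fourier analysis, analytic continuation, or approximation theorem
is used.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Differential privacy (DP) asks that the output distributions $P$ and $Q$ of
an algorithm on neighboring datasets be hard to tell apart. Several curves
are used to measure this: $(\eps,\delta)$ privacy profiles
\citep{balle2020}, the trade-off functions of $f$-DP \citep{dong2022}, the
privacy-loss distribution (PLD) \citep{gopi2021}, and R\'enyi differential
privacy (RDP) \citep{mironov2017}. The main theorem of
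\citet[Theorem~2.1]{su2026} says that, for a fixed pair, each of the four
can be recovered from any other, unless the RDP curve is identically
infinite. The first three are equivalent even then.

The deepest implication leads from the RDP curve to the PLD. The curve gives
the moment-generating function (MGF) of the privacy loss, possibly only on a
short real interval, and the loss may be unbounded in both directions.
\citet{su2026} finish by quoting MGF uniqueness. The textbook proof of that
result continues a characteristic function analytically along the line and
then applies Fourier inversion \citep[Sections~26 and~30]{billingsley1995}.
The implication from privacy profiles to trade-off functions also rests on
quoted material, namely duality for the closed convex region of attainable
testing errors. We ask whether the theorem needs either tool, and show that
it does not.

\paragraph{Our Contributions.}
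We prove the theorem under its original hypotheses, using only calculus and
basic measure theory. Table~\ref{tab:comparison} compares the two proofs.
\begin{itemize}
\item \textbf{Recovery from RDP by explicit polynomials.}
If two pairs have the same finite RDP values, the difference of their
privacy-loss tails, times an exponential, integrates to zero against every
polynomial. We write down polynomials that tend to $+\infty$ on a chosen
interval and stay below a fixed exponential elsewhere. They force the
difference to vanish.

\item \textbf{Three equivalent notions without duality.}
The two one-sided curves are the two halves of a single function, whose
derivative is a tail of the likelihood ratio. Conditioning a test on that
ratio gives the trade-off function. The geometry of the testing region is
not needed, and the same formulas cover singular pairs.
\end{itemize}

\paragraph{Related Work.}
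The duality between profiles and trade-off functions appears in
\citet{dong2022}. \citet{zhu2022} recover the PLD from its characteristic
function by L\'evy inversion, and \citet{chourasia2025} recover the profile
by Laplace inversion over complex R\'enyi orders. Both also merge the two
directions into one extended profile. Outside privacy, the closest result is
that of \citet[Theorems~A and~B]{galke2023}. They use the theory of Laplace
transforms to show that finite R\'enyi divergences on an interval of orders
determine a pair up to interconversion by channels.

Our treatment of the first three notions arranges classical ideas: the Bayes
risk as a summary of a binary experiment \citep{torgersen1991,reid2011}, and
the sufficiency of the likelihood ratio \citep{halmos1949}. The statement of
our uniqueness lemma, Lemma~\ref{lem:unique}, is also classical
\citep[see][]{widder1941,chareka2007}. Its usual proofs rely on Fourier
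inversion or on holomorphic functions. Lerch's real proof through the
Weierstrass theorem concerns one-sided transforms known on a half-line, so it
does not apply here.

The strategy of our proof of the lemma, testing against polynomials that blow
up on one interval, is Lebesgue's for the completeness of the trigonometric
system \citep[Chapter~I]{zygmund1959}. Products with imaginary zeros are
familiar from weighted polynomial approximation
\citep[Chapter~VI]{koosis1988}, as is the use of a square root to turn
oscillation into growth \citep[see][]{sodin2019}. The preliminary
multiplication by an exponential is the standard tilt, also used by
\citet{su2026}. What we add is the test family~\eqref{eq:polynomials} and the
resulting direct argument, which we have not seen elsewhere.

\section{Information Equivalence by Elementary Means}
\label{sec:equivalence}

Let $P$ and $Q$ be probability measures on a measurable space. Choose
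densities $p,q\geq0$ with respect to $\mu=P+Q$ such that $p+q=1$ everywhere.
The \emph{extended privacy loss} is $L=\log(p/q)$. It equals $+\infty$ on
$\{q=0\}$ and $-\infty$ on the $P$-null set $\{p=0\}$. A \emph{test} is a
measurable function $\phi$ with values in $[0,1]$. The one-sided curve, the
trade-off function, and the exact RDP curve are
\begin{align*}
 \delta_{P\|Q}(\eps)&:=\sup_A\{P(A)-e^\eps Q(A)\}, &&\eps\geq0,\\
 T_{P,Q}(a)&:=\inf_\phi\{1-\EE_Q[\phi]:\EE_P[\phi]\leq a\}, &&0\leq a\leq1,\\
 D_{1+t}(P\|Q)&:=t^{-1}\log\EE_P[e^{tL}], &&t>0,
\end{align*}
where $A$ ranges over events and the last quantity may be infinite. One
notion \emph{determines} another if two pairs, possibly on different spaces,
that agree in the first must agree in the second. Two notions are
\emph{equivalent} if each determines the other.

\begin{theorem}[Information equivalence; \citealp{su2026}]
\label{thm:equivalence}
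Over all pairs $(P,Q)$ of probability measures, the following notions are
equivalent:
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.6em,itemsep=0pt,topsep=2pt]
\item the two one-sided curves $(\delta_{P\|Q},\delta_{Q\|P})$;
\item the two trade-off functions $(T_{P,Q},T_{Q,P})$;
\item the PLD, that is, the law of $L$ under $P$.
\end{enumerate}
Any one of them determines the curve $(D_\alpha(P\|Q))_{\alpha>1}$. That
curve in turn determines \textup{(a)}--\textup{(c)} whenever it is finite at
some real order $\alpha_0>1$.
\end{theorem}

\textbf{Remark.}
The proof uses the RDP curve only on an open interval of orders where it is
finite, and any such interval will do, as in \citet{galke2023}.

\textbf{One function links the first three notions.}
Charge $s$ for a type~I error and $1$ for a type~II error. The least
attainable cost is the unnormalized Bayes risk
\begin{equation}\label{eq:bayes}
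 B(s):=\inf_\phi\{s\,\EE_P[\phi]+1-\EE_Q[\phi]\},\qquad s>0.
\end{equation}
Minimizing over events expresses $B$ through~(a). Minimizing first at a fixed
level expresses it through~(b). Minimizing pointwise expresses it
through~(c).

\textbf{One lemma brings in the RDP curve.}
The MGF of $L$ is a weighted integral of the tail $P\{L>x\}$. We apply the
following lemma to the difference of two such tails.

\begin{lemma}[Uniqueness on a real interval]
\label{lem:unique}
Let $g:\R\to\R$ be right-continuous. Suppose that $\int_\R e^{tx}g(x)\,dx$
converges absolutely and equals zero for all $t$ in a nonempty open interval
$I$. Then $g\equiv0$.
\end{lemma}

The lemma comes from the finite products $\prod_{k\leq n}(1+z/k)$. For $z>0$
they tend to infinity, because $\sum1/k$ diverges. For imaginary $z$ they
remain bounded, because $\sum1/k^2$ converges. The substitution
$z=\lambda\sqrt{1-x^2}$ produces the first behavior inside $(-1,1)$ and the
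second outside, and keeping only even powers of $z$ leaves a polynomial
in~$x$. Appendix~\ref{app:proofs} contains the complete proofs of the theorem
and the lemma.

\section{Discussion and Limitations}
\label{sec:discussion}

\begin{table}[ht]
\caption{Ingredients of the two proofs of Theorem~\ref{thm:equivalence}.}
\label{tab:comparison}
\centering\small
\begin{tabularx}{\linewidth}{l>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}X}
\toprule
Step & \citet{su2026} & This paper\\
\midrule
Profiles and PLD
& Two tail identities, a limit for the mass at $+\infty$, and a singular term
in the reverse curve
& One tail identity for $B$\\[3pt]
Trade-off functions
& Closed convex testing region, generalized inverse, and convex duality
(quoted)
& An interchange of infima and a conditional expectation\\[3pt]
RDP to PLD
& MGF uniqueness (quoted; usually proved by analytic continuation and Fourier
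inversion)
& Two bounds on an explicit polynomial (proved)\\
\bottomrule
\end{tabularx}
\end{table}

The original proof is already short once its quoted results are granted. Ours
has comparable length with those results no longer required. Beyond calculus,
it uses densities, conditional expectation, Tonelli's theorem, and
differentiation under an integral. Complex numbers enter once, to bound the
real part of a finite product by its modulus.

Like the original, the argument establishes uniqueness and gives no
numerically stable conversion from RDP values. It concerns exact curves of a
fixed pair, so it does not apply to RDP upper bounds for a whole mechanism.
The finiteness hypothesis is necessary, by Example~2.2 of \citet{su2026}. We
do not revisit their separate results on the information lost by
zero-concentrated DP.

\appendix

\section{Proofs for Section~\ref{sec:equivalence}}
\label{app:proofs}

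\subsection{Proof of Theorem~\ref{thm:equivalence}}

\begin{proof}[Proof of Theorem~\ref{thm:equivalence}]
Put $R=e^{-L}=q/p$. Then (c) amounts to the law of $R$ under $P$, and
$\EE_P[R]=Q\{p>0\}\leq1$.

\smallskip
\emph{Profiles and the PLD.}
The cost in~\eqref{eq:bayes} is $\int\{sp\phi+q(1-\phi)\}\,d\mu$, and the
indicator of $\{q>sp\}$ minimizes the integrand at every point. Hence
\begin{equation}\label{eq:tail}
 B(s)=\int\min(sp,q)\,d\mu=\EE_P[\min(s,R)]=\int_0^sP\{R>u\}\,du.
\end{equation}
The last integrand is right-continuous, so it is the right derivative of $B$.
Thus $B$ is equivalent to~(c). Since an indicator is optimal, we may restrict
\eqref{eq:bayes} to the tests $\mathbf 1_A$, or equally to the tests
$1-\mathbf 1_A$. These two choices give
\[
 B(e^{\eps})=1-\delta_{Q\|P}(\eps),\qquad
 B(e^{-\eps})=e^{-\eps}\{1-\delta_{P\|Q}(\eps)\},\qquad \eps\geq0.
\]
Thus $B$ is also equivalent to~(a).

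\smallskip
\emph{Trade-off functions.}
Interchanging two infima gives
$\inf_{0\leq a\leq1}\{sa+T_{P,Q}(a)\}=B(s)$, so $T_{P,Q}$ determines~(c).
For the converse, reset a test $\phi$ to $1$ on $\{p=0\}$. Its type~I error
is unchanged, and its type~II error does not increase and becomes
$\EE_P[(1-\phi)R]$. Neither this expectation nor $\EE_P[\phi]$ changes when
$\phi$ is replaced by $\EE_P[\phi\mid R]$. Therefore
\[
 T_{P,Q}(a)=\inf_\psi\bigl\{\EE_P[(1-\psi(R))R]:\EE_P[\psi(R)]\leq a\bigr\},
\]
where $\psi$ ranges over Borel functions with values in $[0,1]$. The right
side depends only on~(c). So $T_{P,Q}$ is equivalent to~(c), and hence
to~(a). Exchanging $P$ and $Q$ only swaps the two entries of~(a), so
$T_{Q,P}$ is equivalent to~(a) as well. This proves that (a), (b), and (c)
are equivalent.

\smallskip
\emph{The RDP curve.}
By definition, (c) determines the RDP curve. Now let $(P,Q)$ and $(P',Q')$,
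with privacy losses $L$ and $L'$, have the same RDP curve, finite at
$\alpha_0=1+c$. For $0<t<c$, the common value
$\EE_P[e^{tL}]=\EE_{P'}[e^{tL'}]$ is finite, because $e^{tL}\leq1+e^{cL}$.
Tonelli's theorem gives
\[
 \EE_P[e^{tL}]=t\int_\R e^{tx}P\{L>x\}\,dx,
\]
and likewise for $L'$. So $g(x)=P\{L>x\}-P'\{L'>x\}$ satisfies the hypotheses
of Lemma~\ref{lem:unique} with $I=(0,c)$. Hence $g\equiv0$. The two pairs
agree in~(c), and therefore in (a) and~(b).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:unique}}

\begin{proof}[Proof of Lemma~\ref{lem:unique}]
Suppose $g\not\equiv0$. After a change of sign if necessary, right-continuity
gives $g>0$ on some interval $[m-r,m+r]$ with $r>0$. Fix $t_0\in I$ and put
$h(x)=e^{t_0rx}g(m+rx)$. Then $h>0$ on $[-1,1]$. By a change of variables,
there is an $\eta>0$ such that $\int e^{tx}h(x)\,dx$ converges absolutely and
vanishes for $|t|\leq\eta$. Taking $t=\pm\eta$ shows that
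\[
 C:=\int_\R e^{\eta|x|}|h(x)|\,dx<\infty.
\]
This bound justifies differentiating under the integral any number of times
at $t=0$. Hence $\int x^jh(x)\,dx=0$ for every integer $j\geq0$.

Set $\lambda=2\eta/\pi$. For $n\geq2$, define coefficients $b_{n,j}\geq0$ and
a polynomial $A_n$ by
\begin{equation}\label{eq:polynomials}
 \prod_{k=1}^n\Bigl(1+\frac{\lambda z}{k}\Bigr)=\sum_{j}b_{n,j}\,z^j,
 \qquad
 A_n(x):=\sum_{j}b_{n,2j}\,(1-x^2)^j.
\end{equation}
For $|x|\leq1$, all terms of $A_n(x)$ are nonnegative, so
\begin{equation}\label{eq:inside}
 A_n(x)\geq b_{n,2}(1-x^2)
 \geq\lambda^2\Bigl(\frac12+\dots+\frac1n\Bigr)(1-x^2).
\end{equation}
For $|x|>1$, $A_n(x)$ is the real part of the product
in~\eqref{eq:polynomials} at $z=i\sqrt{x^2-1}$, so
\begin{equation}\label{eq:outside}
 |A_n(x)|\leq\prod_{k=1}^n\Bigl(1+\frac{\lambda^2x^2}{k^2}\Bigr)^{1/2}
 \leq\exp\Bigl\{\frac12\int_0^\infty
 \log\Bigl(1+\frac{\lambda^2x^2}{u^2}\Bigr)du\Bigr\}
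 =e^{\eta|x|}.
\end{equation}
Here we used that the integrand decreases in $u$, and that
$\int_0^\infty\log(1+u^{-2})\,du=\int_0^\infty2(1+u^2)^{-1}\,du=\pi$ by
integration by parts. Since all moments of $h$ vanish, \eqref{eq:inside}
and~\eqref{eq:outside} give
\[
 0=\int_\R A_n(x)h(x)\,dx
 \geq\lambda^2\Bigl(\frac12+\dots+\frac1n\Bigr)
 \int_{-1}^1(1-x^2)h(x)\,dx-C.
\]
The last integral is positive, so the right side tends to $+\infty$ with
$n$, a contradiction.
\end{proof}

\end{document}
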